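\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{What the Higher Levels of the Sum-of-Squares Hierarchy Certify about First-Order Methods}
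\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Varvitsiotis and Tan proposed a sum-of-squares (SOS) hierarchy for bounding the contraction factor of a first-order method. Its first level is dual to the Performance Estimation Problem (PEP). We ask which bounds the higher levels can produce. For the hierarchy as defined, every level gives the same bound as the first. If the initial condition is instead imposed as a constraint, the level-$d$ bound $\tau_d(n)$ for a fixed-step method converges to its exact worst case over smooth strongly convex functions on $\R^n$. These bounds are nonincreasing in $d$, nondecreasing in $n$, and independent of $n$ when $d=1$. Our main result is that there is no other restriction: every finite nonnegative table with these three properties is, to any accuracy, the table of bounds of some fixed-step method. In particular, any level can improve on the preceding one by an arbitrary factor, and certificates do not lift from one dimension to the next. The construction also shows that, in every fixed dimension, the worst case of a fixed-step method is NP-hard to approximate within nearly exponential factors, and that comparing it with $1$ is $\exists\R$-complete in every fixed dimension $n\ge2$.
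\end{abstract}

\section{Introduction}
Many convergence proofs for first-order methods have the same form. One takes a nonnegative combination of inequalities satisfied by the iterates and recognizes the remainder as a sum of squares. The best such proof can be found by semidefinite programming (SDP), and this has become a standard way to analyze and design algorithms.

Tan, Varvitsiotis and Tan \cite{TVT} proposed to enlarge this family of proofs by allowing polynomial weights. To describe their approach, suppose that an algorithm applied to $f:\R^n\to\R$ moves from $\bx_0$ to $\bx_N$. Collect the iterates, gradients and function values in a vector $\bz$, and let $h_i(\bz)\ge0$ and $v_j(\bz)=0$ be polynomial constraints that hold on every run. A contraction factor $t$ is certified by an identity
\begin{equation}\label{eq:original}
t(f_0-f_*)-(f_N-f_*)=\sigma_0(\bz)+\sum_i\sigma_i(\bz)h_i(\bz)+\sum_j\theta_j(\bz)v_j(\bz),
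\end{equation}
where the $\sigma_i$ are sums of squares (SOS). Let $t_d(n)$ be the infimum of the factors certified with all terms of degree at most $2d$. It is shown in \cite{TVT} that the first level is dual to the Performance Estimation Problem, and that a first-level certificate for $n=1$ lifts to every $n$. The higher levels are put forward there as a source of better rates, and the lifting of their certificates is left open.

In this work we ask: \emph{as the level and the dimension vary, which tables of bounds can a first-order method have?} We answer this question for the hierarchy \eqref{eq:original}, where every table turns out to be constant, and for a normalized version, where every table allowed by monotonicity and first-level lifting occurs to arbitrary accuracy.

\subsection{Related Work}
\paragraph{Performance Estimation.} The PEP was introduced by Drori and Teboulle \cite{DT}. Taylor, Hendrickx and Glineur \cite{THGa} proved that, for a fixed-step method with $N$ steps, its SDP formulation is exact in dimensions $n\ge N+2$. In lower dimensions a rank constraint appears. It is noted in \cite{THGb} that rank-constrained SDPs are NP-hard in general, which does not decide whether the special instances arising from algorithms are hard. Ranjan and Stellato \cite{RS} proved NP-hardness of a different verification problem, for parametric quadratic programs, by a reduction that uses box and polyhedral constraints. For a concrete question in which the dimension matters, see the discussion of the univariate heavy-ball method in \cite{GTD}. We are not aware of earlier results on the levels $d\ge2$ of \eqref{eq:original}.

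\paragraph{Robust Control.} Lessard, Recht and Packard \cite{LRP} analyze an algorithm by treating the gradient as an uncertain block in a feedback loop. In that framework, Fazlyab, Morari and Preciado \cite{FMP} apply SOS programming to the parameters of the algorithm. The circuits of Section~\ref{sec:circuits} are interconnections of norm-bounded blocks, as in the theory of the structured singular value \cite{Doyle}, where hardness results are classical \cite{BYDM}. We show that a fixed-step method can simulate many independent blocks using the gradient of a single convex function.

\paragraph{SOS Degree Bounds.} We use the parity lower bound of Grigoriev \cite{Gri} and Laurent \cite{Lau}, and the standard product identity that shows it to be sharp. We also use the degree-four proof that $\R^n$ does not contain $n+1$ orthonormal vectors; see Kunisky and Yu \cite[Theorem~2.2]{KY}. Parity is an obstruction only in dimension one. Lemma~\ref{lem:level} constructs a system with the same sharp degree threshold in all dimensions up to a prescribed one. Finally, Theorem~\ref{thm:collapse} is proved by comparing lowest-order terms at a zero, a standard device in real algebraic geometry; see, e.g., \cite{Mar}.

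\subsection{Summary of Results}
We first show that the hierarchy \eqref{eq:original} collapses (Theorem~\ref{thm:collapse}). For the constraints used in \cite{TVT}, we have $t_d(n)=t_1(1)$ for all $d$ and $n$, and adding homogeneous constraints of higher order does not help. Univariate certificates therefore do lift, but only because they can be replaced by first-level ones. The rates derived in \cite{TVT} use the first level and are unaffected.

The remedy is to certify $f_N-f_*\le t$ under the additional constraint $f_0-f_*\le1$, which receives its own SOS multiplier. We call the resulting bounds $\tau_d(n)$. For a fixed-step method they decrease to the exact contraction factor $\tau_\infty(n)$ over $L$-smooth, $\mu$-strongly convex functions on $\R^n$ (Theorem~\ref{thm:normalized}). Our main results, valid for any fixed $0<\mu<L$, are the following.

\medskip
\noindent\emph{Every admissible table occurs (Theorem~\ref{thm:table}).} Let $T(n,d)\ge0$, for $n\le n_0$ and $d\le d_0$, be nondecreasing in $n$, nonincreasing in $d$, and independent of $n$ for $d=1$. For every $\eta>0$ there is a fixed-step method with
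\[
T(n,d)\le\tau_d(n)\le T(n,d)+\eta\qquad\text{for all }n\le n_0,\ d\le d_0 .
\]

\noindent\emph{The limit is hard to compute (Theorem~\ref{thm:hard}).} For every fixed $n\ge1$ and $\alpha\in(0,1)$, it is NP-hard to distinguish methods with
\[
\tau_\infty(n)\le2^{-N^\alpha}\qquad\text{from methods with}\qquad\tau_\infty(n)\ge2^{N^\alpha}.
\]
For fixed $n\ge2$, deciding whether $\tau_\infty(n)\ge1$ is complete for the existential theory of the reals, $\exists\R$. Unconditionally, in each fixed dimension, certifying a contraction can require $\Omega(N)$ levels.

\paragraph{Paper Organization.} Section~\ref{sec:hierarchy} proves the collapse and introduces the normalized hierarchy. Section~\ref{sec:construction} encodes systems of unit vectors into fixed-step methods without changing the SOS degree. Section~\ref{sec:main} derives the two main theorems, and Section~\ref{sec:conc} discusses their limitations.

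\section{The Hierarchy and its Normalization}\label{sec:hierarchy}
\subsection{Background on Sum-of-Squares}
We write $[m]=\{1,\dots,m\}$. Vectors carry the Euclidean norm and matrices the Frobenius norm. A \emph{certificate} for a polynomial is a representation as on the right-hand side of \eqref{eq:original}, and it has \emph{level} $d$ if all terms have degree at most $2d$. Putinar's theorem \cite{Put} states that if $C-\norm{\bz}^2$ has a certificate for some constant $C$, then so does every polynomial that is strictly positive on the feasible set.

A \emph{level-$d$ pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $2d$ such that $\pE1=1$ and $\pE P^2\ge0$ whenever $\deg P\le d$. It satisfies the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\big(\pE\inn AB\big)^2\le\pE\norm A^2\cdot\pE\norm B^2
\end{equation}
for matrices $A,B$ whose entries have degree at most $d$. We need the following result of \cite{Gri,Lau}, in the form given in \cite[Theorem~1.4 and Section~2.1]{KM}.

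\begin{theorem}[Grigoriev, Laurent]\label{thm:GL}
Let $b\ge1$ and $m=2b+1$. There is a level-$b$ pseudo-expectation in variables $s_1,\dots,s_m$ that vanishes on all multiples of $s_1^2-1,\dots,s_m^2-1$ and $s_1+\dots+s_m$ of degree at most $2b$.
\end{theorem}

\subsection{Functions and Algorithms Considered in this Work}
Fix $0<\mu<L$, let $\F_{\mu,L}(\R^n)$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\R^n$, and set
\[
c=\frac{L+\mu}2,\qquad\rho=\frac{L-\mu}2,\qquad q=\frac\rho c .
\]
By \cite[Theorem~4]{THGa}, finitely many triples $(\bx_i,\bg_i,f_i)$ are the points, gradients and values of a function in $\F_{\mu,L}(\R^n)$ if and only if $h_{ij}\ge0$ for all $i\ne j$. After rearranging terms, these polynomials are
\begin{equation}\label{eq:h}
h_{ij}=f_i-f_j-\tfrac12\inn{\bg_i+\bg_j}{\bx_i-\bx_j}
+\frac{\rho^2\norm{\bx_i-\bx_j}^2-\norm{\bg_i-\bg_j-c(\bx_i-\bx_j)}^2}{4\rho}.
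\end{equation}

A \emph{fixed-step method} is given by real step sizes $\gamma_{ij}$ and generates
\[
\bx_i=\bx_0-\sum_{j<i}\gamma_{ij}\bg_j,\qquad i\in[N].
\]
We translate so that $\bx_*=\bg_*=0$ and $f_*=0$. The variables are $\bz=(f_0,\dots,f_N,\bx_0,\bg_0,\dots,\bg_N)$, and the constraints are $h_{ij}\ge0$ for distinct $i,j\in\{*,0,\dots,N\}$. The paper \cite{TVT} treats $N=1$ and requires $t\in(0,1)$. We allow any $N$ and any $t$. The \emph{exact contraction factor} $\tau_\infty(n)$ is the least $t$ such that $f_N\le tf_0$ on every run on a function in $\F_{\mu,L}(\R^n)$.

\subsection{Collapse of the Original Hierarchy}
The next result is not restricted to fixed-step methods or to $\F_{\mu,L}$. Write $\bz=(\bff,\by)$, where $\bff$ lists the function values and $\by$ lists the coordinates of all vectors. Suppose that each constraint is a polynomial in the function values and the inner products, and that $\bz=0$ is feasible. The point $\bz=0$ describes a run that starts at the minimizer. For such a polynomial $h$, let $\bar h$ be its part that is linear in the function values and inner products, so that
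\[
h(s^2\bff,s\by)=h(0)+s^2\bar h(\bff,\by)+O(s^4).
\]

\begin{theorem}\label{thm:collapse}
Under these assumptions, if \eqref{eq:original} holds at any level, then
\[
t(f_0-f_*)-(f_N-f_*)=\bar\sigma(\by)+\sum_{i:\,h_i(0)=0}\sigma_i(0)\,\bar h_i+\sum_j\theta_j(0)\,\bar v_j
\]
for a positive semidefinite quadratic form $\bar\sigma$. In particular, if all constraints are linear and homogeneous in the function values and inner products, then $t_d(n)=t_1(1)$ for all $d,n\ge1$.
\end{theorem}
\begin{proof}
Let $P$ be the left-hand side of \eqref{eq:original}. Then
\[
P-\sum_{i:\,h_i(0)=0}\sigma_ih_i-\sum_j\theta_jv_j=\sigma_0+\sum_{i:\,h_i(0)>0}\sigma_ih_i ,
\]
and the right-hand side is nonnegative near the origin. Evaluate at $(s^2\bff,s\by)$, divide by $s^2$ and let $s\to0$. This shows that
\[
\bar\sigma:=P-\sum_{i:\,h_i(0)=0}\sigma_i(0)\bar h_i-\sum_j\theta_j(0)\bar v_j
\]
is nonnegative everywhere. It is a linear form in $\bff$ plus a quadratic form in $\by$, so the former vanishes and the latter is positive semidefinite. This gives $t_d(n)=t_1(n)$ in the linear case. The quadratic form is a combination of inner products, and it is positive semidefinite exactly when its symmetric coefficient matrix is. That condition does not involve $n$, so $t_1(n)=t_1(1)$, as in \cite[Theorem~2]{TVT}.
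\end{proof}

For example, a step is parallel to the gradient when $\norm{\bx_1-\bx_0}^2\norm{\bg_0}^2-\inn{\bx_1-\bx_0}{\bg_0}^2=0$. This constraint has $\bar v=0$, so no level of \eqref{eq:original} benefits from it.

\subsection{The Normalized Hierarchy}
For a fixed-step method, let $\M_d$ be the cone of polynomials
\[
\sigma_0+\sum_{i\ne j}\sigma_{ij}h_{ij}+\sigma\cdot(1-f_0),
\]
where $\sigma_0$ is an SOS of degree at most $2d$ and $\sigma_{ij},\sigma$ are SOS of degree at most $2d-2$. Write $P\preceq_dQ$ when $Q-P\in\M_d$, and define
\[
\tau_d(n)=\inf\{t:\ f_N\preceq_dt\}.
\]
This is Lasserre's hierarchy \cite{Las} for maximizing $f_N$ subject to $h_{ij}\ge0$ and $f_0\le1$. The hierarchy \eqref{eq:original} is recovered by forcing the single multiplier $\sigma$ to equal the constant $t$.

We will use the inequalities
\begin{equation}\label{eq:basic}
\frac\mu2\norm{\bx_i}^2\preceq_1f_i\preceq_1\frac L2\norm{\bx_i}^2,\qquad
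\frac1{2L}\norm{\bg_i}^2\preceq_1f_i\preceq_1\frac1{2\mu}\norm{\bg_i}^2 .
\end{equation}
In each case the difference is $h_{i*}$ or $h_{*i}$ plus a positive multiple of $\norm{\bg_i-\mu\bx_i}^2$ or $\norm{\bg_i-L\bx_i}^2$.

\begin{theorem}\label{thm:normalized}
For every fixed-step method, $\tau_d(n)$ is nonincreasing in $d$ and nondecreasing in $n$. Moreover, $\tau_1(n)=t_1(1)$ and $\lim_{d\to\infty}\tau_d(n)=\tau_\infty(n)$ for all $n$.
\end{theorem}
\begin{proof}
The cones $\M_d$ increase with $d$. Setting the last coordinate of each vector to zero turns a certificate in dimension $n+1$ into one in dimension $n$.

Taking $\sigma=t$ gives $\tau_1(n)\le t_1(n)$. Conversely, in a level-1 certificate for $t-f_N$ the multipliers $\sigma_{ij},\sigma$ are constants, and
\[
\sigma_0=(t-\sigma)+\Big(\sigma f_0-f_N-\sum\sigma_{ij}h_{ij}\Big).
\]
Since $\sigma_0\ge0$, we have $t\ge\sigma$, and the second bracket is a positive semidefinite quadratic form. Hence $t_1(n)\le\sigma\le t$.

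By interpolation and scaling, $\tau_\infty(n)$ is the supremum of $f_N$ on the feasible set. It remains to check the hypothesis of Putinar's theorem. Start from $f_0\preceq_11$ and recall that $\bx_i$ is a combination of $\bx_0,\bg_0,\dots,\bg_{i-1}$. Then \eqref{eq:basic} and induction give a constant $C>0$ such that $\norm{\bx_i}^2$, $\norm{\bg_i}^2$ and $\pm f_i$ are all $\preceq_1C$. Finally,
\[
2C(C^2-f_i^2)=(C-f_i)^2(C+f_i)+(C+f_i)^2(C-f_i)\in\M_2 .\qedhere
\]
\end{proof}

The two hierarchies already differ for one step of gradient descent with exact line search in dimension one. Here $x_1$ is a free variable, with the equality constraints $g_0g_1=0$ and $g_1(x_1-x_0)=0$. The PEP value is $q^2$ \cite{dKGT}, so $t_d(1)=q^2$ for all $d$, although the true factor is $0$. In the normalized hierarchy, $h_{01}$ and the second equality give $f_1\preceq_1f_0$, so $g_1^2\preceq_1(L/\mu)g_0^2$ by \eqref{eq:basic}. Multiplying by $g_1^2$ and using the first equality gives $g_1^4\preceq_20$. The identity $4\eta(\eta-g_1^2)=(g_1^2-2\eta)^2-g_1^4$ now gives $f_1\preceq_2\eta/(2\mu)$ for every $\eta>0$. Thus $\tau_2(1)=0$.

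\section{Description of the Construction}\label{sec:construction}
We first build systems of unit vectors that the SOS method refutes at a prescribed level or below a prescribed dimension. We convert each system into a circuit that provably shrinks its input whenever the system is refuted. We then simulate circuits by fixed-step methods.

\subsection{Linkages}
A \emph{linkage} is a subspace $W\subseteq\R^M$. Let $W_n$ be the space of tuples $\bw=(\bw_1,\dots,\bw_M)$ of vectors in $\R^n$ that satisfy the linear relations defining $W$. The linkage is \emph{realizable} in $\R^n$ if $W_n$ contains a tuple of unit vectors.

For polynomials on $W_n$, write $P\equiv Q$ if $P-Q=\sum_i(\norm{\bw_i}^2-1)P_i$, where no term has degree above $\max(\deg P,\deg Q)$. The linkage is \emph{$d$-realizable} in $\R^n$ if some level-$d$ pseudo-expectation on $W_n$ vanishes on all multiples of the $\norm{\bw_i}^2-1$ of degree at most $2d$. A realizable linkage is $d$-realizable for every $d$. The property of being $d$-realizable is preserved when $d$ decreases or $n$ increases.

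To \emph{pad} a linkage by $j$, add $j$ new vectors. Then, for every pair $\bb,\bb'$ of distinct vectors of which at least one is new, add the vector $(3\bb+4\bb')/5$. The three unit-length constraints give $\inn\bb{\bb'}\equiv0$. Hence the padded linkage is realizable in $\R^{n+j}$ if and only if $W$ is realizable in $\R^n$. If $W$ is $d$-realizable in $\R^n$, the padded linkage is $d$-realizable in $\R^{n+j}$: take the new vectors to be the last $j$ standard basis vectors.

Let $O_a$ be the linkage obtained by padding a single free vector by $a-1$.

\begin{lemma}\label{lem:dim}
The linkage $O_a$ is realizable in $\R^a$, and it is not $2$-realizable in $\R^n$ for $n<a$.
\end{lemma}
\begin{proof}
The linkage asks for $a$ orthonormal vectors $\bb_i$, and $\norm{I_n-\sum_i\bb_i\bb_i^\top}^2\equiv n-a$.
\end{proof}

\subsection{A Linkage that Detects the Level}
By Theorem~\ref{thm:GL}, the linkage $\bw_1+\dots+\bw_{2b+1}=0$ is $b$-realizable on the line. However, a regular polygon realizes it in the plane. We need an obstruction that persists in higher dimensions and is still found at level $b+1$. We obtain one from a high tensor power of this linkage. In bounded dimension, one of the factors must behave almost commutatively, and the parity argument applies to that factor.

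\begin{lemma}\label{lem:level}
For all $b,n\ge1$ there is a linkage $V_{b,n}$ that is $b$-realizable in $\R^1$ and is not $(b+1)$-realizable in $\R^n$.
\end{lemma}
\begin{proof}
Let $m=2b+1$ and $D=b+1$, and let $r$ be a large integer. Take a vector $\bw_I$ for each $I\in[m]^r$, and require the sum along every axis-parallel line of $[m]^r$ to vanish. Call $(I_1,I_2,I_3,I_4)$ \emph{even} if, in each of the $r$ positions, the four symbols can be split into two equal pairs. For every even quadruple, add the vector
\[
\tfrac12(\bw_{I_1}+\bw_{I_2}+\bw_{I_3}-\bw_{I_4}).
\]
Evenness is invariant under permutations, so all four placements of the minus sign occur. Add the squared norms of the vectors with the minus sign at $I_3$ and at $I_4$, and subtract the other two. By the parallelogram law the result is $2\inn{\bw_{I_1}}{\bw_{I_2}}-2\inn{\bw_{I_3}}{\bw_{I_4}}$. Therefore
\begin{equation}\label{eq:even}
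\inn{\bw_{I_1}}{\bw_{I_2}}\equiv\inn{\bw_{I_3}}{\bw_{I_4}}\qquad\text{for every even quadruple.}
\end{equation}

\emph{Step 1: level $b$ on the line.} Take $r$ blocks of variables $s^{(1)},\dots,s^{(r)}$ and substitute
\[
w_{(i_1,\dots,i_r)}=s^{(1)}_{i_1}\cdots s^{(r)}_{i_r}.
\]
A polynomial of degree $j$ in the $w_I$ becomes a polynomial of degree at most $j$ in each block. Apply the tensor product of $r$ copies of the functional in Theorem~\ref{thm:GL}. It is nonnegative on squares of polynomials of degree at most $b$ in each block, because its moment matrix is a Kronecker product of positive semidefinite matrices. It vanishes on multiples of the line sums of degree at most $2b$, so it defines a level-$b$ pseudo-expectation on the linkage.

The product functional depends only on the values of a polynomial on sign vectors, since reduction to multilinear form does not raise the degree in any block. On sign vectors each $w_I$ is $\pm1$. The four signs of an even quadruple have product $1$, so the added vectors are also $\pm1$. Hence the linkage is $b$-realizable in $\R^1$.

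\emph{Step 2: an almost commutative position.} Suppose that $\pE$ shows the linkage to be $D$-realizable in $\R^n$. For $0\le k\le r$, put
\[
R_k=m^{-k}\sum_{I\in[m]^k}\bw_{(I,1,\dots,1)}\bw_{(I,1,\dots,1)}^\top .
\]
Since $\pE\norm{R_0}^2=1$ and $\pE\norm{R_r}^2\ge0$, there is $k\in[r]$ with $\pE\norm{R_{k-1}}^2-\pE\norm{R_k}^2\le1/r$. For $i\in[m]$, let $U_i$ be the matrix with columns $m^{-(k-1)/2}\bw_{(I,i,1,\dots,1)}$, indexed by $I\in[m]^{k-1}$. Then $R_{k-1}=U_1U_1^\top$ and $R_k=\frac1m\sum_iU_iU_i^\top$. The line sums, the unit-length constraints and \eqref{eq:even} give
\begin{equation}\label{eq:U}
\sum_iU_i=0,\qquad\norm{U_i}^2\equiv1,\qquad U_i^\top U_j\equiv U_j^\top U_i,\qquad U_i^\top U_i\equiv U_1^\top U_1 .
\end{equation}
Set $E_{ij}=U_iU_j^\top-U_jU_i^\top$. By \eqref{eq:U},
\[
\norm{E_{ij}}^2=2\tr(U_i^\top U_iU_j^\top U_j)-2\tr(U_iU_j^\top U_iU_j^\top)
\equiv2\norm{R_{k-1}}^2-2\inn{U_iU_i^\top}{U_jU_j^\top}.
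\]
Summing over $i$ and $j$, we obtain
\begin{equation}\label{eq:E}
\sum_{i,j}\pE\norm{E_{ij}}^2=2m^2\big(\pE\norm{R_{k-1}}^2-\pE\norm{R_k}^2\big)\le\frac{2m^2}r .
\end{equation}

\emph{Step 3: an almost symmetric tensor.} For $i_1,\dots,i_{2D}\in[m]$ define
\[
\Phi(i_1,\dots,i_{2D})=\pE\tr\big(U_{i_1}U_{i_2}^\top U_{i_3}U_{i_4}^\top\cdots U_{i_{2D-1}}U_{i_{2D}}^\top\big).
\]
By Lagrange's identity, $\norm A^2\norm B^2-\norm{AB}^2$ is an SOS. Hence multiplying a matrix $A$ by some $U_i$ or $U_i^\top$ does not increase $\pE\norm A^2$, provided the product has degree at most $D$. Together with \eqref{eq:cs}, this gives $|\Phi|\le1$.

By \eqref{eq:U}, the sum of $\Phi$ over its first index is zero, $\Phi(i_1,i,i,i_4,\dots)$ does not depend on $i$, and exchanging the indices in positions $2l$ and $2l+1$ leaves $\Phi$ unchanged. Exchanging the indices in positions $2l-1$ and $2l$ changes $\Phi$ by $\pE\tr(E_{ij}AB)$ for some $i,j$. Here we have rotated the trace and split the remaining factors into a product $A$ of $D-2$ factors and a product $B$ of $D$ factors. Both $E_{ij}A$ and $B$ have degree $D$, so by \eqref{eq:cs} and \eqref{eq:E} the change is at most $m\sqrt{2/r}$ in absolute value.

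We also need a lower bound on $\Phi(1,\dots,1)$. Let $P_j$ be the product of the first $j$ factors of $U_1U_1^\top U_1\cdots$, with $P_0=I_n$, and put $\nu_j=\pE\norm{P_j}^2=\pE\tr R_{k-1}^{\,j}$. Since $\inn{P_{j-1}}{P_{j+1}}=\tr R_{k-1}^{\,j}$, inequality \eqref{eq:cs} gives $\nu_j^2\le\nu_{j-1}\nu_{j+1}$ for $1\le j<D$. As $\nu_0=n$ and $\nu_1=1$, it follows that
\[
\Phi(1,\dots,1)=\nu_D\ge n^{1-D}.
\]

\emph{Step 4: parity.} Suppose that $\pE$ exists for every $r$. The tensors $\Phi$ lie in a fixed compact set, so they have a limit point as $r\to\infty$. This limit is symmetric. It therefore defines a linear functional $\Psi$ on forms of degree $2D$ in commuting variables $s_1,\dots,s_m$, whose value at $s_{i_1}\cdots s_{i_{2D}}$ is the corresponding entry. The functional vanishes on multiples of $S=s_1+\dots+s_m$ and of the $s_i^2-s_1^2$, and $\Psi(s_1^{2D})\ge n^{1-D}$.

Consider the form
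\[
Q=\prod_{j=0}^b\big(S^2-(2j+1)^2s_1^2\big),
\]
which has degree $2D$ and vanishes on $\{\pm1\}^m$ because $m=2b+1$. Modulo the $s_i^2-s_1^2$, it reduces to a form that is multilinear in $s_2,\dots,s_m$. That form vanishes on all sign vectors with $s_1=1$, so it is zero. Thus $\Psi(Q)=0$. On the other hand, discarding multiples of $S$ shows that $\Psi(Q)$ is a nonzero multiple of $\Psi(s_1^{2D})$. This is a contradiction, so some $r$ gives the required linkage.
\end{proof}

\subsection{From Linkages to Circuits}\label{sec:circuits}
A \emph{circuit} has an input vector $\bp$ and gates $1,\dots,G$. Gate $k$ has a \emph{value} $\bv_k$ and an \emph{argument} $\ba_k$, which is a fixed linear combination of $\bp,\bv_1,\dots,\bv_{k-1}$. The value is any vector satisfying the \emph{gate constraint}
\[
\norm{\ba_k}^2-\norm{\bv_k}^2\ge0 .
\]
The output $\bo$ is a fixed linear combination of the values.

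Let $W\subseteq\R^M$ be a linkage, and let $\Pi$ be the orthogonal projector onto $W$. The \emph{filter} of $W$ is the following circuit with $2M$ gates. The first $M$ gates have argument $\bp$ and values $\bv_i$. The other $M$ gates have arguments $\bw_i=\sum_j\Pi_{ij}\bv_j$ and values $\bu_i$. The output is $\bo=\frac1M\sum_i\bu_i$. Note that $\bw\in W_n$. Two applications of Pythagoras' theorem give
\begin{align}
M\big(\norm\bp^2-\norm\bo^2\big)={}&\sum_i\big(\norm\bp^2-\norm{\bv_i}^2\big)+\sum_i\norm{\bv_i-\bw_i}^2\notag\\
&+\sum_i\big(\norm{\bw_i}^2-\norm{\bu_i}^2\big)+\sum_i\norm{\bu_i-\bo}^2 .\label{eq:filter}
\end{align}
So a filter never increases the norm, and it can preserve the norm of a nonzero input only if $W$ is realizable. The next lemma is the SOS version of this statement, with no loss in degree.

Let $\C_d$ be the cone of forms of degree $2d$ in $(\bp,\bv,\bu)$ generated by SOS forms of degree $2d$ and by gate constraints multiplied by SOS forms of degree $2d-2$.

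\begin{lemma}\label{lem:filter}
Let $d\ge2$. If $W$ is not $d$-realizable in $\R^n$, there is $\theta\in(0,1)$ such that the filter of $W$ satisfies $\theta\norm\bp^{2d}-\norm\bo^{2d}\in\C_d$ in dimension $n$.
\end{lemma}
\begin{proof}
Put $X=\norm\bp^2$, $Y=\norm\bo^2$ and $Z=X+\sum_i\norm{\bv_i}^2+\sum_i\norm{\bu_i}^2$. By \eqref{eq:filter}, $X-Y\in\C_1$. The first three sums in \eqref{eq:filter} add up to $MX-\sum_i\norm{\bu_i}^2$, so also $(2M+1)X-Z\in\C_1$. Factoring differences of powers gives
\begin{equation}\label{eq:powers}
X^j-Y^j\in\C_j,\qquad(2M+1)^jX^j-Z^j\in\C_j\qquad(j\ge1).
\end{equation}
The form $Z^d$ is a positive combination of the squares of all monomials of degree $d$, so it is interior to the cone of SOS forms. Hence $X^d$ is interior to $\C_d$.

If $X^d-Y^d$ is interior to $\C_d$, the conclusion follows. Otherwise there is a linear functional $\Lambda$, nonnegative on $\C_d$, with $\Lambda(X^d-Y^d)=0$ and $\Lambda(X^d)=1$. We show that $W$ is then $d$-realizable.

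Expand $X^d-Y^d=(X-Y)(X^{d-1}+\dots+Y^{d-1})$ using \eqref{eq:filter}. Every resulting term lies in $\C_d$, so $\Lambda(hX^{d-1})=0$ for each summand $h$ on the right of \eqref{eq:filter}. For $h=X-\norm{\bv_i}^2$ this gives
\[
0\le\Lambda(h^2X^{d-2})=\Lambda(hX^{d-1})-\Lambda\big(h\norm{\bv_i}^2X^{d-2}\big)\le0 .
\]
Thus $\Lambda(F^2X^{d-j})=0$ in two cases: $F=X-\norm{\bv_i}^2$ with $j=2$, and $F$ a coordinate of $\bv_i-\bw_i$ with $j=1$. By \eqref{eq:powers}, also $\Lambda(F^2Z^{d-j})=0$. Hence $\Lambda((FP)^2)=0$ for every monomial $P$ of degree $d-j$. By Cauchy--Schwarz, $\Lambda$ vanishes on all multiples of $F$ of degree $2d$. Combining the two cases, it vanishes on all multiples of
\[
X-\norm{\bw_i}^2=\big(X-\norm{\bv_i}^2\big)+\inn{\bv_i-\bw_i}{\bv_i+\bw_i}.
\]

For a form $P$ on $W_n$ of degree $2j\le2d$, put $\pE P=\Lambda(P(\bw)X^{d-j})$, and let $\pE$ vanish on forms of odd degree. Then $\pE1=1$, and $\pE$ vanishes on multiples of $\norm{\bw_i}^2-1$. To check positivity, split a polynomial of degree at most $d$ into its even and odd parts. Their product is annihilated by $\pE$. Each part can be homogenized with powers of $X$ to a form $Q$ of degree $d$ or $d-1$, and its square then has pseudo-expectation $\Lambda(Q^2)\ge0$ or $\Lambda(XQ^2)\ge0$. So $W$ is $d$-realizable in $\R^n$, contrary to the assumption.
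\end{proof}

\subsection{From Circuits to Fixed-Step Methods}
From now on we take $L=2$, so that $c+\rho=2$. There is no loss of generality: multiplying points by $\sqrt{L/2}$ and gradients by $\sqrt{2/L}$ preserves $L/\mu$ and all the bounds, and multiplies the step sizes by $L/2$.

Given a circuit, an odd integer $J$ and $\epsilon>0$, consider the following method.
\begin{enumerate}
\item Take $J$ gradient steps $\bx_{j+1}=\bx_j-\bg_j/c$, and set $\bp=\bg_0/2$.
\item For $k=1,\dots,G$, form the argument $\ba_k$. Evaluate the gradient at the \emph{base point} $\by_k=\bx_0+k\bp$ and at the \emph{probe} $\by_k'=\by_k+\epsilon\ba_k$, and set
\[
\bv_k=\frac{\nabla f(\by_k')-\nabla f(\by_k)-c\epsilon\ba_k}{\rho\epsilon}.
\]
\item Return $\bx_N=\bx_J-\bo$.
\end{enumerate}
By induction, each $\ba_k$ and $\bv_k$ is a fixed linear combination of gradients already evaluated. So this is a fixed-step method with $N=J+2G+1$.

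By \eqref{eq:h}, the two interpolation constraints between $\by_k$ and $\by_k'$ add up to $\frac{\rho\epsilon^2}2(\norm{\ba_k}^2-\norm{\bv_k}^2)$. Similarly, $h_{j*}+h_{*j}=(\rho^2\norm{\bx_j}^2-c^2\norm{\bx_{j+1}}^2)/(2\rho)$ for $j<J$. Together with \eqref{eq:basic}, this gives, for every $\epsilon>0$,
\begin{equation}\label{eq:upper}
\norm{\bv_k}^2\preceq_1\norm{\ba_k}^2,\qquad\norm\bp^2\preceq_11,\qquad
\norm{\bx_J}^2\preceq_1\frac{2q^{2J}}\mu,\qquad f_N\preceq_1\norm{\bx_J-\bo}^2 .
\end{equation}

For lower bounds we must show that the remaining interpolation constraints do not couple the gates. Let $\be$ be the first standard basis vector of $\R^n$, and let $W$ be a linkage. A \emph{$W$-assignment of gain $\beta\ge0$} gives the gate values as affine functions of $\bw\in W_n$ so that, with input $\bp=\be$, the output is $\beta\be$ and every pair $(\ba_k,\bv_k)$ has one of the forms
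\[
(\be,\bw_i),\qquad(\bw_i,\be),\qquad(\lambda_k\be,\pm\lambda_k\be)\quad\text{with }\lambda_k\in\R .
\]
In the first two cases we put $\lambda_k=1$. For instance, the filter of $W$ has the assignment $\bv_i=\bw_i$, $\bu_i=\be$, which has gain $1$. Using the same $\bw$ in each copy gives an assignment of gain $1$ for any number of copies connected in series.

\begin{lemma}\label{lem:lower}
There is $\epsilon_0>0$, depending only on $\mu$, with the following property. Suppose that the circuit has a $W$-assignment of gain $\beta$, that $B\ge\max(1,\beta,|\lambda_1|,\dots,|\lambda_G|)$, and that $\epsilon\le\epsilon_0/(G+B)^2$. If $W$ is $d$-realizable in $\R^n$, then $\tau_d(n)\ge(\beta+q^J)^2$.
\end{lemma}
\begin{proof}
We express $\bz$ as an affine function of $\bw\in W_n$. Let
\[
\phi(\xi)=\xi^2-\tfrac\rho2\max(\xi-1,0)^2,
\]
which has second derivative $2$ for $\xi<1$ and $c$ for $\xi>1$. Each point other than a probe receives a triple $(\xi\be,\phi'(\xi)\be,\phi(\xi))$. We take $\xi=0$ for $\bx_*$, $\xi=(-q)^j$ for $\bx_j$ with $0\le j\le J$, $\xi=1+k$ for $\by_k$, and $\xi=-(\beta+q^J)$ for $\bx_N$. The probe $\by_k'=(1+k)\be+\epsilon\ba_k$ receives
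\begin{align*}
&\text{the gradient}&&\phi'(1+k)\be+\epsilon(c\ba_k+\rho\bv_k),\\
&\text{and the value}&&\phi(1+k)+\epsilon\phi'(1+k)\inn\be{\ba_k}+\tfrac{\epsilon^2}2\big(c\lambda_k^2+\rho\inn{\ba_k}{\bv_k}\big).
\end{align*}
These data obey the update rules of the method. They are affine in $\bw$, because one of $\ba_k,\bv_k$ is constant. We have $f_0=1$ and $f_N=(\beta+q^J)^2$. We claim that each $h_{ij}$ is equivalent under $\equiv$ to an SOS of affine functions. There are three cases.

\emph{Neither point is a probe.} Let $\Delta$ be the length of the interval between the two values of $\xi$, and let $\ell$ be the length of its part in $(-\infty,1]$. Then \eqref{eq:h} gives the constant
\[
h_{ij}=\tfrac\rho4(\Delta^2-\ell^2)\pm\tfrac\rho2\,\ell(\Delta-\ell)\ge\tfrac\rho4(\Delta-\ell)^2\ge0 .
\]
If at least one of the points is a base point, then $\Delta-\ell\ge1$ and $h_{ij}\ge\rho/4$.

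\emph{A probe and its own base point.} Here
\[
h_{ij}=\pm\tfrac{c\epsilon^2}2\big(\lambda_k^2-\norm{\ba_k}^2\big)+\tfrac{\rho\epsilon^2}4\big(\norm{\ba_k}^2-\norm{\bv_k}^2\big)\equiv0 .
\]

\emph{A probe and any other point.} At $\epsilon=0$ each probe has the triple of its base point, so $h_{ij}$ is then a constant at least $\rho/4$, by the first case. For $\epsilon\le1$, $h_{ij}$ differs from this constant by a combination of a bounded number of inner products $\inn\bb{\bb'}$ with $\bb,\bb'\in\{\be,\bw_1,\dots,\bw_M\}$. The coefficients are $O(\epsilon(G+B)^2)$, with a constant depending only on $\mu$. Choose $\epsilon_0\le1$ so that their absolute values sum to at most $\rho/4$. The claim follows from $1\pm\inn\bb{\bb'}\equiv\frac12\norm{\bb\pm\bb'}^2$.

Now substitute $\bz(\bw)$ into a level-$d$ certificate for $t-f_N$ and apply the pseudo-expectation of $W$. An affine substitution does not raise degrees, so each term has nonnegative pseudo-expectation. Hence $t\ge(\beta+q^J)^2$.
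\end{proof}

\section{Using the Construction to Determine the Possible Bounds}\label{sec:main}
\subsection{Every Admissible Table Occurs}
Call $T:[n_0]\times[d_0]\to[0,\infty)$ \emph{admissible} if $T(n,d)$ is nondecreasing in $n$, nonincreasing in $d$, and independent of $n$ for $d=1$. By Theorem~\ref{thm:normalized}, the bounds of any fixed-step method form an admissible table. To prove a converse, we build one chain of filters for each cell of the table. We then combine the chains in a circuit that selects the largest entry whose linkage has not been refuted.

\begin{theorem}\label{thm:table}
Let $0<\mu<L$. For every admissible table $T$ and every $\eta>0$, there is a fixed-step method such that
\[
T(n,\min(d,d_0))\le\tau_d(n)\le T(n,\min(d,d_0))+\eta
\]
for all $n\in[n_0]$ and all $d\in\{1,2,\dots,\infty\}$. Consequently, the admissible tables form the closure of the set of tables of fixed-step methods.
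\end{theorem}
\begin{proof}
\emph{The circuit.} To each cell $(a,b)\in[n_0]\times[d_0]$ associate the linkage
\[
W^{a,b}=\begin{cases}O_a\oplus V_{b,n_0}&\text{if }b<d_0,\\ O_a&\text{if }b=d_0.\end{cases}
\]
By Lemmas~\ref{lem:dim} and~\ref{lem:level}, it has the following properties.
\begin{itemize}
\item[(A)] It is $b$-realizable in $\R^a$, and it is realizable in $\R^a$ if $b=d_0$.
\item[(B)] For $n\le n_0$ and $2\le d\le d_0$, it is not $d$-realizable in $\R^n$ if $n<a$ or $d>b$.
\end{itemize}
Let $\theta<1$ be the largest of the finitely many constants that Lemma~\ref{lem:filter} provides in the cases covered by (B). Fix a small $\delta\in(0,1)$ and an integer $R\ge1$ with $\theta^R\le\delta^{d_0}$.

Let $K\ge n_0d_0$ be a power of two, and let $H$ be a $K\times K$ Hadamard matrix, so that $H_{kj}=\pm1$ and $HH^\top=KI$. Assign a cell to each $k\in[K]$, using every cell at least once, and let $T_k$ be its entry. The circuit has three parts.
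\begin{enumerate}
\item There are $K$ gates with argument $\bp$ and values $\bv_1,\dots,\bv_K$. Put $\bp_k=\frac1K\sum_jH_{kj}\bv_j$.
\item For each $k$, the vector $\bp_k$ passes through $R$ copies in series of the filter of the linkage of cell $k$. Call the result $\bo_k$.
\item There are $K$ gates with arguments $\sum_kH_{kj}\sqrt{T_k}\,\bo_k$ and values $\bu_j$, for $j\in[K]$. The output is $\bo=\frac1K\sum_j\bu_j$.
\end{enumerate}
We use the method associated with this circuit. We take $J$ odd with $2q^{2J}/\mu\le\delta^2$, and $\epsilon$ as in Lemma~\ref{lem:lower} with $B=\max(1,\sqrt{T(1,1)})$. Note that $T(1,1)$ is the largest entry of the table.

\emph{Lower bound.} Let $k$ correspond to the cell $(n,\min(d,d_0))$. In the first part set $\bv_j=H_{kj}\be$, so that $\bp_k=\be$ and all other $\bp_l$ vanish. Give chain $k$ its assignment of gain $1$, and set all values in the other chains to zero. In the third part the arguments are $\pm\sqrt{T_k}\,\be$, and we set $\bu_j=\sqrt{T_k}\,\be$. This assignment has gain $\sqrt{T_k}$. By (A) and Lemma~\ref{lem:lower}, $\tau_d(n)\ge T_k$ for finite $d$. The case $d=\infty$ follows from Theorem~\ref{thm:normalized}.

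\emph{Upper bound.} By monotonicity it suffices to treat $d\le d_0$. From \eqref{eq:filter}, \eqref{eq:upper} and the orthogonality of $H$, we obtain
\begin{equation}\label{eq:select}
\sum_k\norm{\bp_k}^2\preceq_11,\qquad\norm{\bo_k}^2\preceq_1\norm{\bp_k}^2,\qquad
\norm\bo^2\preceq_1\frac1K\sum_j\norm{\bu_j}^2\preceq_1\sum_kT_k\norm{\bo_k}^2 .
\end{equation}
Consider an index $k$ with $T_k>T(n,d)$, and let $(a,b)$ be its cell. Admissibility forces $d\ge2$, and also $n<a$ or $d>b$. So (B) applies. Substituting the certificate of Lemma~\ref{lem:filter} for each of the $R$ filters, we find that $Y=\norm{\bo_k}^2$ satisfies
\[
Y^d\preceq_d\theta^R\norm{\bp_k}^{2d}\preceq_d\theta^R\le\delta^d .
\]
Since $Y$ is an SOS, the identity
\[
d\,\delta^{d-1}(\delta-Y)=(\delta^d-Y^d)+(Y-\delta)^2\sum_{j=0}^{d-2}(j+1)\delta^jY^{d-2-j}
\]
shows that $\norm{\bo_k}^2\preceq_d\delta$. For all other indices we use $T_k\le T(n,d)$ and \eqref{eq:select}. This gives
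\[
\norm\bo^2\preceq_dT(n,d)+\delta KT(1,1).
\]
Finally, \eqref{eq:upper} gives $f_N\preceq_1(1+\delta)\norm\bo^2+(1+\delta^{-1})\norm{\bx_J}^2$, and therefore
\[
\tau_d(n)\le(1+\delta)\big(T(n,d)+\delta KT(1,1)+\delta\big).
\]
For small $\delta$, this is at most $T(n,d)+\eta$ in every cell.
\end{proof}

We record two special cases. First, fix $d$ and $n_0$, and let $T$ equal $1/\eta$ up to level $d$ and $0$ at level $d+1$. We obtain a method for which, in all dimensions up to $n_0$, the first $d$ levels give at least $1/\eta$ and level $d+1$ gives at most $\eta$. Thus no level is redundant, and a long stretch of nearly equal bounds is no evidence that the hierarchy has converged.

Second, fix $n$ and $d\ge2$, and take $n_0=n+1$ and $d_0=d+1$. Let $T(n',d')=0$ if $d'>d$, or if $n'\le n$ and $d'\ge2$, and let $T(n',d')=1$ otherwise. The factor $2\eta$ then has a level-2 certificate in dimension $n$, and it remains valid in dimension $n+1$. Yet in dimension $n+1$ no level up to $d$ certifies any factor below $1$. So in the normalized hierarchy, the lifting theorem of \cite{TVT} fails at level two, from every dimension. It fails even for bounds that stay true, and even if a prescribed increase in degree is allowed.

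\subsection{The Complexity of the Exact Contraction Factor}
For a linkage $W$, let $\kappa_n(W)$ be the maximum of $\norm\bo$ over vectors in $\R^n$ that satisfy the gate constraints of its filter with $\norm\bp=1$. By \eqref{eq:filter}, $\kappa_n(W)<1$ unless $W$ is realizable in $\R^n$. Consider the circuit that passes its input through $R$ copies of this filter and multiplies the result by $\beta\ge0$. Take the associated method, with $\epsilon$ as in Lemma~\ref{lem:lower}.

A gradient step of size $1/c$ contracts $f-f_*$ by the factor $q^2$ \cite{THGc}. Also, for $L=2$ the function $\sqrt{f-f_*}$ is $1$-Lipschitz, because $\norm{\nabla f}^2\le4(f-f_*)$. Hence $\sqrt{f_N}\le q^J\sqrt{f_0}+\norm\bo$ on every run. Since $\norm\bp^2\le f_0$, this estimate and Lemma~\ref{lem:lower} give
\begin{equation}\label{eq:chain}
\begin{aligned}
\tau_\infty(n)&\le\big(q^J+\beta\,\kappa_n(W)^R\big)^2,\\
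\tau_d(n)&\ge\big(q^J+\beta\big)^2\quad\text{if $W$ is $d$-realizable in }\R^n .
\end{aligned}
\end{equation}
If $W$ is realizable, the second bound also holds for $d=\infty$. For rational data, the step sizes are obtained by computing $\Pi$ and solving a triangular linear system. This takes time polynomial in $N$ and the bit sizes of $W$ and $\beta$.

We use two known hardness results. It is NP-complete to decide whether Boolean variables can be set so that exactly one is true in each of a given list of triples \cite[Problem~LO4]{GJ}. It is $\exists\R$-complete to decide whether the vertices of a graph can be placed in the plane, not necessarily at distinct points, so that all edges have length one \cite{Sch}; see also \cite{Abel}.

\begin{theorem}\label{thm:hard}
Fix rational numbers $0<\mu<L$ and a dimension $n\ge1$. Consider fixed-step methods specified by rational step sizes.
\begin{enumerate}
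\item[(i)] For every fixed $\alpha\in(0,1)$, it is NP-hard to distinguish $\tau_\infty(n)\ge2^{N^\alpha}$ from $\tau_\infty(n)\le2^{-N^\alpha}$.
\item[(ii)] If $n\ge2$, deciding whether $\tau_\infty(n)\ge1$ is $\exists\R$-complete.
\item[(iii)] For every $d\ge1$ there is a method with $N=O(n(n+d))$ and $\tau_\infty(n)<1\le\tau_d(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given a list of triples, take a vector $\bw_0$ and one vector for each Boolean variable. Impose $\bw_0+\bw_i+\bw_j+\bw_k=0$ for each triple $\{i,j,k\}$. For signs, this relation says that exactly one of $\bw_i,\bw_j,\bw_k$ equals $\bw_0$. Pad by $n-1$ to obtain a linkage $W\subseteq\R^M$. It is realizable in $\R^n$ if the instance is satisfiable.

We claim that there is $\delta>0$, depending only on $n$, such that $\kappa_n(W)^2\le1-\delta^2/M$ for unsatisfiable instances. Suppose that $\norm\bp=1$ and $\norm\bo^2>1-\delta^2/M$. Every summand in \eqref{eq:filter} is then below $\delta^2$, so all vectors of $\bw\in W_n$ have norms within $2\delta$ of $1$. Each of the $n-1$ padding vectors therefore has inner product $O(\delta)$ with the other padding vectors and with all original vectors. For small $\delta$, the padding vectors span a hyperplane, and every original vector is at distance less than $1/4$ from one of its two unit normals. This assigns a sign to each original vector. In each relation, the four signs have a sum of absolute value below $1$, so they sum to zero. The instance is thus satisfiable, which proves the claim.

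For an integer $s\ge1$, take $\beta=2^s$. Choose an odd $J=O(s)$ and $R=O(Ms)$ with
\[
q^J+\beta(1-\delta^2/M)^{R/2}\le2^{-s}.
\]
By \eqref{eq:chain}, $\tau_\infty(n)\ge4^s$ for satisfiable instances and $\tau_\infty(n)\le4^{-s}$ otherwise. Since $N=O(M^2s)$, taking $s$ to be a sufficiently large fixed power of $M$ gives $2s\ge N^\alpha$.

(ii) The feasible set is compact, so $\tau_\infty(n)\ge1$ holds exactly when the system $h_{ij}\ge0$, $f_0\le1$, $f_N\ge1$ has a real solution. The problem is therefore in $\exists\R$. For hardness, orient the edges of a given graph, take one vector per edge, and require the signed sum around each cycle of a cycle basis to vanish. Pad this linkage by $n-2$. The result is realizable in $\R^n$ exactly when the graph has a placement in the plane with unit edges. Take $J=R=1$ and $\beta=1-q$. By \eqref{eq:chain}, $\tau_\infty(n)=1$ if such a placement exists, and $\tau_\infty(n)<1$ otherwise.

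(iii) Pad the linkage $\bw_1+\dots+\bw_{2d+1}=0$ by $n-1$. The result has $M=O(n(n+d))$ vectors. It is not realizable in $\R^n$, by parity, and it is $d$-realizable there by Theorem~\ref{thm:GL}. Take $J=R=1$ and $\beta=1-q$, so that $N=4M+2$, and apply \eqref{eq:chain}.
\end{proof}

In contrast, for $n\ge N+2$ the same quantity is the value of an SDP of size polynomial in $N$ \cite{THGa}.

\section{Conclusions and Future Work}\label{sec:conc}
The hierarchy of \cite{TVT} only sees the constraints to lowest order near a run that starts at the minimizer, and so it cannot improve on the PEP. With the initial condition as a constraint, it converges to the exact worst case of a fixed-step method in each dimension. Over any finite range of levels and dimensions, its bounds can then approximate any table allowed by monotonicity and first-level lifting.

These results have two limitations. First, our methods are built for the proofs. They use small finite differences and large step sizes, and those in Theorem~\ref{thm:table} can be very long. We do not know whether similar tables or hardness results occur for gradient descent with a variable step-size schedule, or for momentum methods. Second, Theorem~\ref{thm:collapse} concerns the variables used in \cite{TVT}. If an adaptive step size is added as a variable, the argument applies to each of its values separately, and higher degrees may help by letting the multipliers depend on that value. It would be useful to know which level of the normalized hierarchy is needed for the exact rates of the Armijo, Goldstein and Wolfe rules.

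\end{document}
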